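# Exact Policy Iteration Is Generically Infeasible for Underactuated Affine Systems With Invertible, Controllable Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Policy iteration needs a minimizing ("greedy") action at every state in every iteration. This paper determines when such actions exist for smooth discrete-time affine systems with undiscounted quadratic cost. The input matrix is assumed to have full column rank, and the linearization to be controllable with an invertible state matrix. With as many inputs as states, suitable tie-breaking lets the iteration continue forever. With fewer inputs, the greedy action ceases to exist at some state after finitely many iterations, however ties are broken. This happens for an open and dense set of the smooth admissible initial policies with stable closed-loop linearization. For such generic policies, and for either type of system, no infinite sequence of iterates consists of continuous policies. Linear plants are included. The cause is that each iteration differentiates a perturbation of the initial policy once more.

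**Note to Practitioners**—Convergence theorems for policy iteration usually take for granted that the improved policy exists, and often that it is continuous. For the underactuated plants considered here, neither property follows from smoothness, from a small operating region, or from a nearly optimal initial controller. A guarantee for general initial controllers must therefore include a tolerance or a regularization in the improvement step. The results concern exact minimization. They do not say that approximate implementations diverge.

**Index Terms**—Action dependent heuristic dynamic programming, adaptive dynamic programming, loss of derivatives, policy iteration, recursive feasibility.

## I. INTRODUCTION

An iterative design method has to be executable before its convergence can be discussed. For policy iteration, this means that the state-action value function of each policy must attain its minimum over the actions. The property is called recursive feasibility.

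Zhao, Xia and Wang [1] placed this question at the center of their model-free scheme for affine systems with quadratic cost. Their Lemma 2 asserts that the greedy action exists and is unique. Their Theorem 1 asserts that the improved policy is admissible, which includes continuity. The lemma relies on convexity in the action. However, the action Hessian is $2R+g^T\nabla^2V\,g$, and its second term can have either sign.

Feasibility is classical for linear plants with linear initial policies [2]. The nonlinear convergence analyses [3]–[5] assume it, or require conditions on the unknown iterates. The closest work is that of Granzotto et al. [6], who identify recursive feasibility as a fundamental open issue and show that it can fail. Their example has nonsmooth dynamics and a nonquadratic cost, and the failure they exhibit disappears when one tie is broken the other way. They also give a modified algorithm, PI$^+$, which enlarges the set of greedy actions and selects the cheapest resulting policy. This leaves open whether the original algorithm can fail for smooth systems with quadratic cost, whether good tie-breaking always rescues it, and whether failure is exceptional.

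This paper answers these questions. Let $(A,B)$ be the linearization of a smooth plant with $m$ inputs, with $A$ invertible and $\operatorname{rank}B=m$. The first contribution (Theorem 1) concerns an open and dense set of smooth admissible initial policies, in the sense of Definition 1 below. For these policies, uniqueness and continuity are lost after finitely many iterations, unless the iteration has already stopped. If $\operatorname{rank}[B\ AB]>m$, existence is lost too, under every tie-breaking rule. The second contribution (Theorem 2 and Corollary 1) is a converse for fully actuated plants, which yields a dichotomy when $(A,B)$ is controllable and the input matrix has constant rank.

Policy iteration is a Newton method [7], and Newton methods can lose derivatives [8]. Regularity is also a recognized obstacle for continuous-time policy iteration [9]. Here the loss of derivatives is used constructively. A perturbation of height $\ell^{k+2}$ and width $\ell$ reaches height $\ell^2$ after $k$ iterations and then creates a tie. The tie is shaped so that each way of resolving it leaves some state without a greedy action.

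Section II states the problem. Section III studies perturbations near the equilibrium. Section IV proves the feasibility results. Section V gives examples, and Section VI concludes.

## II. PROBLEM STATEMENT

Consider
$$x^+=F(x,u)=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
with $f(0)=0$. The local cost is $r(x,u)=x^TSx+u^TRu$, where $S,R\succeq\lambda I$ and $\lambda>0$. Put $A=Df(0)$ and $B=g(0)$.

A policy is any map $\pi:\mathbb R^n\to\mathbb R^m$. Its value $V^\pi(x)\in[0,\infty]$ is the sum of $r$ along the closed-loop trajectory from $x$, and
$$Q^\pi(x,u)=r(x,u)+V^\pi(F(x,u)).$$
For a policy $\pi_i$ we write $V_i$, $Q_i$ and $F_i(x)=F(x,\pi_i(x))$. An action is *greedy* for $Q_i$ at $x$ if it minimizes $Q_i(x,\cdot)$ over $\mathbb R^m$.

**Assumption 1:** The maps $f,g$ are $C^\infty$, $A$ is invertible, and $\operatorname{rank}B=m$.

This assumption is in force through Section IV-B.

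**Definition 1 (Smooth Admissible Policy):** The set $\mathcal A$ consists of the $C^\infty$ policies for which $\pi(0)=0$, the matrix $A+BD\pi(0)$ is Schur, and every closed-loop trajectory tends to $0$. It carries the topology of uniform convergence of all derivatives on compact sets. We assume that it is nonempty.

**Definition 2 (Run):** Let $\Omega$ be a neighborhood of $0$, possibly $\mathbb R^n$. A finite or infinite sequence $\pi_0,\pi_1,\dots$ is a *run on* $\Omega$ if $\pi_{i+1}(x)$ is greedy for $Q_i$ at every $x\in\Omega$. The policy $\pi_{i+1}$ uses *cheapest tie-breaking* if $\pi_{i+1}(x)$ also minimizes $Q_{i+1}(x,\cdot)$ among these greedy actions.

A run may break ties in any way, even with knowledge of all later iterations. Nothing is required outside $\Omega$. The problem is to decide whether an infinite run exists.

## III. POLICY ITERATION NEAR THE EQUILIBRIUM

### A. Reference Iteration

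Let $\bar\pi_0\in\mathcal A$. Near the origin, define the *reference iteration* by letting $\bar\pi_{i+1}(x)$ be the small solution of $\partial_u\bar Q_i(x,u)=0$.

**Lemma 1:** For each $N$, the functions $\bar\pi_i,\bar V_i$, $i\le N$, are smooth near $0$. There, $\partial_u^2\bar Q_i\succeq2R$ for small $u$, and $|\bar F_i^j(x)|\le C\theta^j|x|$ with $\theta<1$.

If smooth policies $\tilde\pi_0$ with $\tilde\pi_0(0)=0$ converge to $\bar\pi_0$, their reference iterates converge with all derivatives on a fixed ball, and these bounds are eventually uniform.

Finally, $\bar\pi_0+\delta\in\mathcal A$ whenever $\delta$ is smooth, vanishes at $0$, is supported in a fixed compact set, and is small enough in $C^1$.

*Proof:* Suppose that $\bar\pi_i$ is smooth and has a Schur closed-loop linearization. In a suitable norm, $\bar F_i$ contracts a ball by a factor $\theta<1$. By the chain rule and induction on the order, every derivative of $\bar F_i^j$ is $O(\theta^j)$. The series for $\bar V_i$ therefore converges with all derivatives, and $\bar V_i=x^TP_ix+O(|x|^3)$ with $P_i\succeq S$. This gives the Hessian bound, and the implicit function theorem gives $\bar\pi_{i+1}$.

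With $K_i=D\bar\pi_i(0)$ and $L_i=A+BK_i$, we obtain Hewer's recursion [2]:
$$P_i=S+K_i^TRK_i+L_i^TP_iL_i,\qquad RK_{i+1}+B^TP_iL_{i+1}=0.\tag{2}$$
Completing the square gives $P_i\succeq S+L_{i+1}^TP_iL_{i+1}$, so $L_{i+1}$ is Schur and the induction continues. All estimates are uniform along a convergent sequence.

For the last claim, $\bar V_0$ is smooth on $\mathbb R^n$, because every trajectory enters the ball. For small $\delta$, it decreases by at least $\lambda|x|^2/2$ in each step of the perturbed closed loop. The Schur condition is open. ∎

By (2), $(I+BR^{-1}B^TP_i)L_{i+1}=A$. Hence $L_i$ is invertible for $i\ge1$. Put
$$\Sigma_i=R+B^TP_iB,\qquad C_i=RK_i+B^TP_iL_i=\Sigma_i(K_i-K_{i+1}).$$

**Lemma 2:** For a dense set of $\bar\pi_0\in\mathcal A$, we have $\operatorname{rank}C_i=m$ for all $i\ge0$.

*Proof:* The function $\det(C_0B)$ is rational in $K_0$. Let $K^*,P^*$ be the optimal linear-quadratic gain and cost matrix. For $K_0=K^*+sB^T$ we have $P_0=P^*+O(s^2)$, so
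$$C_0B=s(R+B^TP^*B)B^TB+O(s^2).$$
Thus the function is not identically zero. By Lemma 1, it is nonzero on a dense subset of $\mathcal A$. Fix a policy in this subset.

Let $D_i=P_{i-1}-P_i$. From (2),
$$D_{i+1}=C_i^T\Sigma_i^{-1}C_i+L_{i+1}^TD_{i+1}L_{i+1}\quad(i\ge0),\qquad C_i=-B^TD_iL_i\quad(i\ge1).$$
In particular, $D_i\succeq0$ and $B^TD_1B\succ0$.

Suppose that $B^TD_iB\succ0$, and let $\mathcal N=\ker D_{i+1}$. The first identity gives $C_i\mathcal N=0$ and $L_{i+1}\mathcal N\subset\mathcal N$. Hence $L_i=L_{i+1}$ on $\mathcal N$, and invertibility gives $L_i\mathcal N=\mathcal N$. The second identity now gives $B^TD_i\mathcal N=0$. So $Bv\in\mathcal N$ forces $v=0$, that is, $B^TD_{i+1}B\succ0$. By induction, every $C_i$ has rank $m$. ∎

Fix such a policy. A *chain* is a sequence $p_0,\dots,p_N$ near the origin with $p_0\ne0$ and $p_{i-1}=\bar F_i(p_i)$. Put $p_{-1}=\bar F_0(p_0)$ and
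$$G_i=g(p_i),\quad M_i=D\bar F_i(p_i),\quad c_i=\partial_u\bar Q_i,\quad H_i=\partial_u^2\bar Q_{i-1},\quad d_i=G_iH_i^{-1}c_i.$$
The action derivatives are taken at $(p_i,\bar\pi_i(p_i))$, and $H_i,d_i$ are defined for $i\ge1$. Call a point $p$ *$i$-clear* if
$$\bar F_0^{j_0}\circ\bar F_1^{j_1}\circ\dots\circ\bar F_i^{j_i}(p)\ne p_0\quad\text{for all }j_0\ge0,\ j_1,\dots,j_i\ge1.\tag{3}$$

**Lemma 3:** For each $N$ there are chains arbitrarily close to $0$ such that $c_0\neq0$, every $d_i\ne0$, and every $p_{i-1}$ is $i$-clear. If $\operatorname{rank}[B\ AB]>m$, we can also require
$$d_i\notin\operatorname{Im}(M_iG_{i+1}),\qquad1\le i<N.\tag{4}$$

*Proof:* Take $p_N=s\xi$ and let $s\downarrow0$. Then $p_i/s\to\xi_i=L_{i+1}\cdots L_N\xi$, and
$$G_i\to B,\quad M_i\to L_i,\quad c_i/s\to2C_i\xi_i,\quad d_i/s\to B\Sigma_{i-1}^{-1}C_i\xi_i.$$
By Lemma 2, the last expression is a linear map of $\xi$ onto $\operatorname{Im}B$. Under the rank condition, the $m$-dimensional spaces $\operatorname{Im}B$ and $\operatorname{Im}(L_iB)$ differ. So the conditions on $c_0$ and $d_i$ hold for small $s$ if $\xi$ avoids finitely many proper subspaces.

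The point $p_{-1}$ is $0$-clear because $p_0$ is not periodic. For $i\ge1$ we have $p_0=\bar F_1\circ\dots\circ\bar F_{i-1}(p_{i-1})$. By exponential decay, (3) holds at $p_{i-1}$ once $j_0+\dots+j_i$ exceeds a bound independent of $s$ and $\xi$. For each of the finitely many remaining cases,
$$|\det(L_0^{j_0}\cdots L_i^{j_i})|<|\det(L_1\cdots L_{i-1})|.$$
The two linear maps thus differ, and it suffices to avoid finitely many more proper subspaces. ∎

### B. Perturbed Iteration

Fix $\Omega$, an integer $k\ge1$, and a chain from Lemma 3 with $N=k+3$. Take the chain sufficiently close to $0$, depending only on $\bar\pi_0,\Omega,k$. In particular, each $G_i$ has rank $m$, and $M_i$ is invertible for $i\geq1$. For $\Phi\in C_c^\infty(\mathbb R^n)$ put
$$\delta_\ell(x)=\ell^{k+2}\,\Phi\!\left(\frac{x-p_0}{\ell}\right)\frac{c_0}{|c_0|^2}.\tag{5}$$

To obtain openness as well as density, we let the reference policy vary. Take any sequence of smooth policies $\tilde\pi_0\to\bar\pi_0$ vanishing at $0$, and any sequence $\ell\downarrow0$. For each term, take any run on $\Omega$ from
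$$\pi_0=\tilde\pi_0+\delta_\ell.$$
**Lemmas 4–7 refer to all sufficiently late terms of such a sequence.** "Near $p$" means on a neighborhood independent of the term. Statements about an iterate apply when the run contains it.

Tildes denote the reference iterates of $\tilde\pi_0$. Define $\tilde p_0=p_0$ and $\tilde F_i(\tilde p_i)=\tilde p_{i-1}$, so that $\tilde p_i\to p_i$. We describe an action by its *offset* from $\tilde\pi_i(x)$, and put
$$v_i=\pi_i-\tilde\pi_i,\qquad W_i=V_i-\tilde V_i,$$
$$q_i(x,v)=\tilde Q_{i-1}(x,\tilde\pi_i(x)+v)-\tilde Q_{i-1}(x,\tilde\pi_i(x)),$$
$$\psi_i(x,v)=\tilde Q_i(x,\tilde\pi_i(x)+v)-\tilde V_i(x).$$
By Taylor's formula and Lemma 1,
$$q_i=\tfrac12v^T\hat H_i(x,v)v\ge\lambda|v|^2,\qquad\psi_i=\hat c_i(x,v)\cdot v.\tag{6}$$
The coefficients converge with all derivatives along the sequence, and their limits equal $H_i$ and $c_i$ at $(p_i,0)$.

**Lemma 4:** For $1\le i\le N$ and $x$ near $p_i$, minimizing $Q_{i-1}(x,\cdot)$ is equivalent to minimizing
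$$J_i(x,v)=q_i(x,v)+W_{i-1}(\tilde F_i(x)+g(x)v)\tag{7}$$
over any fixed small ball of offsets. For $0\le i\le N$, we have $v_i\to0$ uniformly near $p_i$, and there
$$W_i(x)=\psi_i(x,v_i(x)).\tag{8}$$

*Proof:* Always $V_i(x)\ge\lambda|x|^2$. If $V_i(x)$ is below a small fixed number, then $x\in\Omega$ and
$$r(x,\pi_{i+1}(x))+V_i(F_{i+1}(x))\le V_i(x).$$
Iterating gives $V_{i+1}(x)\le V_i(x)$. Since $\pi_0\to\bar\pi_0$ locally in $C^1$, we obtain $V_i\le C|x|^2$ on a fixed ball. Using $V_i$ as a Lyapunov function, the trajectories of $\pi_i$ from a smaller ball decay exponentially, with uniform constants. In particular, $W_0\to0$ uniformly near $0$.

Suppose that $W_{i-1}\to0$ uniformly near $0$. For small $x$, the bound $Q_{i-1}\ge\lambda|u|^2$ excludes actions outside a small fixed ball. Inside that ball, (6) applies. Thus, for each $\varepsilon>0$, every offset with $|v|\ge\varepsilon$ eventually costs more than $v=0$ by a fixed amount. This proves (7) and $v_i\to0$. Uniform exponential decay then gives $W_i\to0$. The balls in this induction do not depend on the chain.

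Next we show by induction that $W_i=0$ near every sufficiently small $i$-clear point $p$. Let $\mathcal K$ be the compact set consisting of the $\bar F_i$-orbit of $p$ and the origin. If $i=0$, then $p_0\notin\mathcal K$, so $v_0=0$ near $\mathcal K$. If $i\ge1$, every point of $\bar F_i(\mathcal K)$ is $(i-1)$-clear. Near $\mathcal K$, we then have $J_i=q_i$ for small offsets, so again $v_i=0$. The $\tilde F_i$-trajectories from points near $p$ stay in this neighborhood of $\mathcal K$. Hence $W_i=0$ near $p$.

Finally, $F_i(x)$ is near the $i$-clear point $p_{i-1}$ when $x$ is near $p_i$. So $V_i(x)=\tilde Q_i(x,\pi_i(x))$, which is (8). ∎

**Lemma 5 (Loss of Derivatives):** For $0\le i\le k$, near $p_i$,
$$W_i(\tilde p_i+\ell\xi)=\ell^{k+2-i}\tilde\varphi_i(\xi).$$
The functions $\tilde\varphi_i$ are smooth, have a common compact support, and converge with all derivatives to $\varphi_i$, where
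$$\varphi_0=\Phi,\qquad\varphi_i(\xi)=-(d_i\cdot\nabla\varphi_{i-1})(M_i\xi).\tag{9}$$
By the choice of $\Phi$, the function $\varphi_k$ can approximate any member of $C_c^\infty(\mathbb R^n)$ uniformly, with any finite number of derivatives.

*Proof:* The case $i=0$ follows from (5), (6) and (8). Let $1\le i\le k$ and put $\nu=k+3-i\ge3$. The Hessian of $W_{i-1}$ is $O(\ell^{\nu-2})$, so (7) is strongly convex in $v$.

Substitute $x=\tilde p_i+\ell\xi$ and $v=\ell^{\nu-1}w$. The equation $\ell^{1-\nu}\partial_vJ_i=0$ converges, locally with all derivatives, to
$$H_iw+G_i^T\nabla\varphi_{i-1}(M_i\xi)=0.$$
Its solution converges in the same sense by the implicit function theorem. For large $|\xi|$, the point $\tilde F_i(x)$ is outside the support of the perturbation, so the solution is $0$. Now (6) and (8) give (9).

For the last claim, take $d\ne0$, $\varphi\in C_c^\infty$, and a smooth cutoff $\chi$ on $\mathbb R$ equal to $1$ near $0$. The function
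$$\chi(d\cdot\xi/T)\int_{-\infty}^0\varphi(\xi+sd)\,ds$$
has compact support. Its derivative along $d$ is $\varphi+O(1/T)$, with all derivatives. Each map in (9) is therefore continuous with dense range in the topology of uniform convergence of all derivatives. So is their composition. ∎

## IV. FEASIBILITY ANALYSIS

### A. Loss of Uniqueness

In iteration $k+1$, the two terms in (7) have comparable curvature. We use this to create a well in $W_{k+1}$ with $m+1$ discontinuous walls. Put $d=M_{k+1}^{-1}d_{k+1}\ne0$.

**Lemma 6:** Let $a_0,\dots,a_m\in\mathbb R^n$ satisfy $a_j\cdot d=j+1$, and put $b=a_0+2(a_1+\dots+a_m)$. There are $\alpha,\kappa>0$ such that, for every small $\eta>0$, one can choose $\Phi$ and numbers $\alpha_1<\alpha_2<\alpha_3$ in $(\alpha-\eta,\alpha+\eta)$ with the following properties. They concern greedy offsets for $Q_k$ at states $z$ near $p_{k+1}$.

1. Every greedy offset $v$ is $O(\ell)$, vanishes unless $z=\tilde p_{k+1}+O(\ell)$, and satisfies $\psi_{k+1}(z,v)\ge-\alpha_3\ell$.
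2. On an open ball $\mathcal B$ about $\tilde p_{k+1}$, of radius $O(\ell)$, there are smooth functions $h_0,\dots,h_m$, $v_*$ and $\omega(z)=-\psi_{k+1}(z,v_*(z))$ with
$$|\nabla h_j-a_j|\le\eta,\qquad|\nabla\omega-\kappa b|\le\eta.$$
The offset $v_*$ is greedy exactly where all $h_j\le0$. It is the only greedy offset where all $h_j<0$.
3. Every other greedy offset, inside or outside $\mathcal B$, has $\psi_{k+1}\ge-\alpha_1\ell$.
4. At some $z_0\in\mathcal B$, all $h_j<0$ and $\omega>\alpha_2\ell$.
5. Some state in $\mathcal B$ has two greedy offsets, and no greedy selection on $\mathcal B$ is continuous.

*Proof:* *Step 1: A model.* Let $\Theta\ge0$ be smooth, radially nonincreasing, supported in the unit ball, and equal to $1-|\xi|^2$ for $|\xi|\le1/2$. For small $\delta>0$ put
$$\mu_*(\xi)=\int_0^{3/|d|}\Theta(\xi-\delta b-sd)\,ds.$$
Write $\partial_d=d\cdot\nabla$. Then $\partial_d\mu_*\le\Theta(\xi-\delta b)$, with equality on the unit ball. Hence $\nabla\partial_d\mu_*(0)=2\delta b$, and
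$$\partial_d\mu_*(\xi)\ge\partial_d\mu_*(0)\ \Longrightarrow\ |\xi|^2\le2\delta\,b\cdot\xi.\tag{10}$$
For $0\le j\le m$ put
$$\mu_j(\xi)=\chi(\xi)\big[\mu_*(0)+(\nabla\mu_*(0)-a_j)\cdot\xi\big].$$
Here $0\le\chi\le1$ is a smooth compactly supported cutoff, equal to $1$ on the unit ball, that decreases so slowly that $(1+|\xi|)|\nabla\chi|$ is small. The bracket has nonpositive slope along $d$, so $\partial_d\mu_j<\partial_d\mu_*(0)$ everywhere.

On the unit ball, $\mu_*-\mu_j=a_j\cdot\xi+O(|\xi|^2)$, uniformly in $\delta$. If all these differences are nonpositive, then $b\cdot\xi\le C|\xi|^2$. For $2\delta C<1$, this is compatible with the conclusion of (10) only at $\xi=0$.

Multiply all the functions $\mu$ by a small $\varepsilon>0$, keeping their names. Put
$$h_j^\circ=(\mu_*-\mu_j)/\varepsilon,\quad\omega^\circ=\partial_d\mu_*,\quad\alpha=\omega^\circ(0),\quad\kappa=2\delta\varepsilon.$$
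We have shown that
$$\partial_d\mu_j<\alpha\ \ (0\le j\le m),\qquad\omega^\circ(\xi)<\alpha\ \text{ if }\xi\ne0\text{ and all }h^\circ_j(\xi)\le0.\tag{11}$$

*Step 2: Realization.* Write $H,M,c$ for the data with index $k+1$, and put $\hat G=M^{-1}G_{k+1}$. For $j\in\{*,0,\dots,m\}$, use the standard inversion of an infimal convolution:
$$\phi_j(\zeta)=\max_w\big[\mu_j(\zeta-\hat Gw)-\tfrac12w^THw\big].$$
For small $\varepsilon$, the maximand is strongly concave. Then $\phi_j$ is smooth and compactly supported, with Hessian $O(\varepsilon)$. Consequently
$$J_j^\circ(\xi,w)=\tfrac12w^THw+\phi_j(\xi+\hat Gw)$$
is uniformly strongly convex in $w$. It is at least $\mu_j(\xi)$, with equality exactly at
$$w_j(\xi)=-H^{-1}\hat G^T\nabla\mu_j(\xi),\qquad\text{for which}\quad c\cdot w_j=-\partial_d\mu_j.\tag{12}$$
The values $\mu_j(0)$ coincide and the slopes $\partial_d\mu_j(0)$ are distinct. So the points $w_j(0)$ are distinct, and $\phi=\min_j\phi_j$ equals $\phi_j$ near $\hat Gw_j(0)$.

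*Step 3: Perturbation.* Choose $\rho$ so small that the following hold for $|\xi|\le\rho$. The branches $w_j$ stay separated, $\phi=\phi_j$ near $\xi+\hat Gw_j(\xi)$, and the gradients of $h^\circ_j,\omega^\circ$ are within $\eta/2$ of $a_j,\kappa b$.

By (11) and compact support, there is $\alpha_1\in(\alpha-\eta,\alpha)$ that strictly bounds every $\partial_d\mu_j$, $0\le j\le m$, and also strictly bounds $\omega^\circ$ on $\{|\xi|\ge\rho,\ \max_jh_j^\circ\le0\}$. Choose $\alpha_2\in(\alpha_1,\alpha)$ and $\alpha_3\in(\alpha,\alpha+\eta)$. These bounds, and the bound $\omega^\circ<\alpha_3$ on $\{\max_jh_j^\circ\le0\}$, hold with a margin. They persist when $\max_jh_j^\circ\le0$ is slightly relaxed.

By mollification and Lemma 5, choose $\Phi$ so that $\varphi_k\circ M$ is close to $\phi$ uniformly on $\mathbb R^n$, and in $C^2$ near the points $\xi+\hat Gw_j(\xi)$, $|\xi|\le\rho$. Locally with all derivatives,
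$$\ell^{-2}J_{k+1}(\tilde p_{k+1}+\ell\xi,\ell w)\to\tfrac12w^THw+\varphi_k(M(\xi+\hat Gw)).$$
Since $W_k=O(\ell^2)$, the minimizers $w$ are bounded. Since its support has radius $O(\ell)$, they vanish for large $|\xi|$.

By strong convexity of the $J_j^\circ$, every minimizer is close to $w_j(\xi)$ for an index $j$ with $\mu_j(\xi)$ nearly minimal. For $|\xi|\le\rho$, each branch persists as a unique smooth local minimizer, and the branch and its cost are $C^1$-close to $w_j$ and $\mu_j$.

Let $\mathcal B$ correspond to $|\xi|<\rho$. Let $v_*$ be $\ell$ times the perturbed branch $*$. Let $h_j$ be $\ell/\varepsilon$ times the rescaled cost of branch $*$ minus that of branch $j$. Properties 1–3 follow from (6), (12) and the margins above.

For small $s>0$, the point $\xi=-sd$ gives property 4, whereas branch $*$ is not optimal at $\xi=sd$. Both facts persist for a sufficiently close approximation. On the segment between these points there is a tie. A continuous selection cannot pass between separated branches, which proves property 5. ∎

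### B. Loss of Existence

**Lemma 7:** Suppose that $\operatorname{rank}[B\ AB]>m$. The data in Lemma 6 can be chosen so that, for every run $\pi_0,\dots,\pi_{k+2}$, some state in $\Omega$ has no greedy action for $Q_{k+2}$. If $\pi_{k+1}$ uses cheapest tie-breaking, these states contain a nonempty open set.

*Proof:* Now write $G,H,M,c,q,\psi$ for the objects with index $k+2$, and put $W=W_{k+1}$. Let
$$E=\operatorname{Im}(MG_{k+3}),\qquad\mathcal T=\{t\in\mathbb R^m:Gt\in E\}.$$
By (4), $d\notin\operatorname{Im}G$ and $H^{-1}c\notin\mathcal T$. Projecting $H^{-1}c$ onto the $H$-orthogonal complement of $\mathcal T$ and normalizing gives $\tau$ with
$$\tau^TH\mathcal T=0,\qquad\tfrac12\tau^TH\tau=1,\qquad c\cdot\tau>0.$$
The $m$-dimensional spaces $E$ and $\operatorname{Im}G$ differ, so some $e=MG_{k+3}\hat v$ lies outside $\operatorname{Im}G$. Changing the sign of $\hat v$ if needed, choose $a$ with
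$$a^TG=0,\qquad a\cdot d=(m+1)(m+2)/2,\qquad a\cdot e>0.$$
For large $T$, the matrix $\Pi=(G^TG)^{-1}G^T+Tca^T$ satisfies
$$\Pi G=I,\qquad\Pi d\ne0,\qquad c\cdot\Pi e>0.$$
Choose an invertible $\Lambda$ with $\Lambda\Pi d=(2,\dots,m+1)^T$. Let $a_1,\dots,a_m$ be the rows of $\Lambda\Pi$, and put $a_0=a-\sum_{j\ge1}a_j$. Then $a_j\cdot d=j+1$ and $b=a+\sum_{j\ge1}a_j$. Apply Lemma 6 with a small $\eta$. Constants in $O(\eta)$ and $O(\sqrt\eta)$ below do not depend on $\eta$ or $\Phi$.

We follow two consecutive transitions, from $x$ near $p_{k+3}$ to $y$ near $p_{k+2}$ and then to $z$ near $p_{k+1}$. Write
$$Y(x,v)=\tilde F_{k+3}(x)+g(x)v,\qquad Z(y,t)=\tilde F_{k+2}(y)+g(y)t.$$
By Lemma 4, only small offsets need be considered. A *successor* of $x$ means a state $Y(x,v)$ with such an offset.

Say that $y$ *jumps* if $t(y):=v_{k+2}(y)\ne0$. If it does not jump, then $W_{k+2}(y)=0$ by (8). Fix $\sigma_-<0<\sigma_+$ with
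$$\alpha_1<\sigma_+^2<\sigma_-^2<\alpha_2.$$
For $\sigma=\sigma_\pm$, say that $x$ has *type* $\sigma$ if $|x-\tilde p_{k+3}|<\ell^{1/4}$ and some successor $y^\circ$ satisfies $Z(y^\circ,\sigma\sqrt\ell\,\tau)\in\mathcal B$. This is an open condition. In Steps 1 and 2, $y$ is any successor of a state $x$ of type $\sigma$.

*Step 1: The type determines whether a jump raises or lowers the value.* Since $W=O(\ell)$, (6) gives $t(y)=O(\sqrt\ell)$. Suppose that $t=O(\sqrt\ell)$ and $W(Z(y,t))\ne0$. Then both $y$ and $y^\circ$ are $\tilde p_{k+2}+O(\sqrt\ell)$. Subtracting their two landing points gives
$$M(y-y^\circ)+G(t-\sigma\sqrt\ell\,\tau)=o(\sqrt\ell).$$
Because $y-y^\circ\in\operatorname{Im}g(x)$, there is $t'\in\mathcal T$ with
$$t=\sigma\sqrt\ell\,\tau+t'+o(\sqrt\ell),\qquad q(y,t)=\sigma^2\ell+\tfrac12t'^THt'+o(\ell).\tag{13}$$
In particular $t\neq0$. Therefore $J_{k+2}(y,0)=0$.

If $y$ jumps and lands at $z=Z(y,t(y))$, then $0<q(y,t(y))\le-W(z)\le\alpha_3\ell$. So (13) applies with $|t'|=O(\sqrt{\eta\ell})$. For small $\eta$ there is a constant $\gamma>0$ such that, by (8),
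$$W(z)\le-\sigma^2\ell+o(\ell)<-\alpha_1\ell,\qquad\operatorname{sign}(\sigma)\,W_{k+2}(y)\ge\gamma\sqrt\ell.\tag{14}$$
By Lemma 6, $z\in\mathcal B$, all $h_j(z)\le0$, and $W(z)=-\omega(z)$.

*Step 2: Where a jump lands.* On the convex set $\{t:Z(y,t)\in\mathcal B\}$, the map $t\mapsto(h_1,\dots,h_m)$ has Jacobian $\Lambda+O(\eta)$. It is therefore injective and provides local coordinates. In these coordinates,
$$\frac{\partial h_0}{\partial h_j}=-1+O(\eta),\qquad\frac{\partial(q-\omega)}{\partial h_j}=-\kappa+O(\eta).$$
Suppose that some $h_j$, $j\ge1$, were negative at the landing point. Increase it by a small $s$ and decrease the other coordinates by $s/(2m)$. All of $h_0,\dots,h_m$ become negative, so the cost equals $q-\omega$, and it has decreased. This is a contradiction. Thus every jump lands where $h_1=\dots=h_m=0$ and $h_0\le0$.

Near any solution with $t=O(\sqrt\ell)$, the equations $h_j(Z(y,t))=0$, $1\le j\le m$, define smooth functions $\hat t(y)$ and $\hat z(y)=Z(y,\hat t(y))$. Put $\beta(y)=h_0(\hat z(y))$. Then
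$$\begin{aligned}\beta(y)>0&\ \Longrightarrow\ y\text{ does not jump},\\ \beta(y)<0\text{ and }q(y,\hat t)<\omega(\hat z)&\ \Longrightarrow\ y\text{ jumps and }t(y)=\hat t(y).\end{aligned}\tag{15}$$
The first line follows from injectivity. For the second, slightly decreasing $h_1,\dots,h_m$ gives an offset of negative cost. Hence $y$ jumps, and injectivity identifies the offset.

Differentiate with respect to $y$ along $g(x)\hat v$. We obtain $\hat t'=-\Pi e+O(\eta)$ and $\hat z'=e-G\Pi e+O(\eta)$. Hence
$$\begin{aligned}\beta'&=a\cdot e+O(\eta)>0,\\ [\,q(y,\hat t)-\omega(\hat z)\,]'&=-\kappa\,a\cdot e+O(\eta)<0,\\ [\,\psi(y,\hat t)\,]'&=-c\cdot\Pi e+O(\eta)<0.\end{aligned}\tag{16}$$

*Step 3: Type $\sigma_-$ forces a particular resolution of a tie.* From now on, fix a sufficiently late term of the sequence. Neighborhoods may depend on it. By the inverse function theorem, choose $y^-$ with $Z(y^-,\sigma_-\sqrt\ell\,\tau)=z_0$. For all $y$ close to $y^-$, the offset $\sigma_-\sqrt\ell\,\tau$ has negative cost, because $\sigma_-^2<\alpha_2$. The states $x=\tilde F_{k+3}^{-1}(y)$ form an open set and have type $\sigma_-$. By (14), they satisfy $J_{k+3}(x,0)=W_{k+2}(y)<0$.

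If none of these states has a greedy action for $Q_{k+2}$, the lemma is proved. Otherwise, let $v^\circ$ be a greedy offset at one of them. Its cost is negative, so $y_1=Y(x,v^\circ)$ jumps. Both $y$ and $y_1$ are $\tilde p_{k+2}+O(\sqrt\ell)$, so $v^\circ=O(\sqrt\ell)$. Let $z_1$ be the landing point of $y_1$.

Suppose that $h_0(z_1)<0$, and replace $v^\circ$ by $v^\circ+s\hat v$ with small $s>0$. By (15) and (16), the successor still jumps, and $W_{k+2}$ decreases at a rate bounded away from zero. Meanwhile $q_{k+3}$ changes at rate $O(\sqrt\ell)$. This contradicts greediness. Therefore
$$h_0(z_1)=\dots=h_m(z_1)=0,\qquad W(z_1)=-\omega(z_1)\le-\sigma_-^2\ell+o(\ell).\tag{17}$$
In other words, the run has resolved the tie at $z_1$ in favor of $v_*$.

*Step 4: This resolution is infeasible for type $\sigma_+$.* Choose $y^+$ with $Z(y^+,\sigma_+\sqrt\ell\,\tau)=z_1$. For small $v$, let $x(v)$ solve $Y(x(v),v)=y^+$. These states have type $\sigma_+$. By (17) and $\sigma_+^2<\sigma_-^2$, the state $y^+$ jumps. Moreover $\beta(y^+)=0$, and $q(y,\hat t)<\omega(\hat z)$ on a neighborhood $U$ of $y^+$.

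Consider the equation
$$(\partial_vq_{k+3})(x(v),v)=\vartheta\,g(x(v))^T\nabla\beta(y^+).$$
At $\vartheta=0$ it has the solution $v=0$, with positive definite Jacobian in $v$. It therefore has a solution $v_\vartheta\to0$ as $\vartheta\downarrow0$. Put $x_\vartheta=x(v_\vartheta)$ and $I_\vartheta=q_{k+3}(x_\vartheta,v_\vartheta)$.

Fix $\varrho>0$ such that $Y(x_\vartheta,v)\in U$ for $|v|\le\varrho$ and all small $\vartheta$. Take $\vartheta>0$ so small that $I_\vartheta<\min(\gamma\sqrt\ell,\lambda\varrho^2)$ and
$$v\mapsto q_{k+3}(x_\vartheta,v)-\vartheta\,\beta(Y(x_\vartheta,v))\tag{18}$$
is strictly convex for $|v|\le\varrho$. Its unique minimizer there is $v_\vartheta$, with value $I_\vartheta$.

Every offset at $x_\vartheta$ costs strictly more than $I_\vartheta$:

- If its successor jumps, the cost is at least $\gamma\sqrt\ell$ by (14).
- If its successor does not jump and $|v|\ge\varrho$, the cost is at least $\lambda\varrho^2$.
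- In the remaining case, $\beta\ge0$ by (15), and $v\ne v_\vartheta$ because $y^+$ jumps. The cost is then at least the value of (18), which exceeds $I_\vartheta$.

On the other hand, the offsets $v_\vartheta+s\hat v$ with small $s>0$ have $\beta>0$. Their successors do not jump, and their costs tend to $I_\vartheta$ as $s\downarrow0$. So the infimum at $x_\vartheta$ is $I_\vartheta$, and it is not attained.

*Step 5: Cheapest tie-breaking.* Under this rule, $W\le-\omega$ wherever all $h_j\le0$. A successor in $U$ of a state of type $\sigma_+$ therefore jumps exactly when $\beta\le0$.

By (16), $v_\vartheta\ne0$, so evaluating (18) at $0$ gives $\beta(Y(x_\vartheta,0))<0$. For all $x$ close to $x_\vartheta$, this inequality persists, and the infimum stays below $\min(\gamma\sqrt\ell,\lambda\varrho^2)$. A greedy offset would then lie in the open set $\{|v|<\varrho,\ \beta(Y(x,v))>0\}$. There $J_{k+3}=q_{k+3}$, whose only critical point $v=0$ lies outside that set. No such $x$ has a greedy action. ∎

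**Theorem 1:** Let Assumption 1 hold, and let $\Omega$ be any neighborhood of the origin. There is an open and dense set $\mathcal O\subset\mathcal A$ such that, for each $\pi_0\in\mathcal O$, some integer $k$ has the following properties.

1. For every run $\pi_0,\dots,\pi_k$ on $\Omega$, some state in $\Omega$ has two greedy actions for $Q_k$. No policy that is greedy for $Q_k$ on $\Omega$ is continuous.
2. If $\operatorname{rank}[B\ AB]>m$, then for every run $\pi_0,\dots,\pi_{k+2}$ on $\Omega$, some state in $\Omega$ has no greedy action for $Q_{k+2}$. In particular, **no infinite run on $\Omega$ starts from $\pi_0$**. If $\pi_{k+1}$ uses cheapest tie-breaking, the states without a greedy action contain a nonempty open set.

*Proof:* Let $\mathcal O$ be the interior, in $\mathcal A$, of the set of policies with these properties. Take $\bar\pi_0$ from the dense set of Lemma 2, and any $k\ge1$. If the rank condition holds, choose $\Phi$ by Lemma 7. Otherwise use Lemma 6 with $a_j=(j+1)d/|d|^2$. By Lemma 1, $\bar\pi_0+\delta_\ell\in\mathcal A$ for small $\ell$.

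We claim that $\bar\pi_0+\delta_\ell\in\mathcal O$ for all small $\ell$. If not, there are sequences $\ell\downarrow0$ and $\pi_0\in\mathcal A$ such that each $\pi_0$ has a run violating property 1 or 2 for this $k$, while $\tilde\pi_0=\pi_0-\delta_\ell\to\bar\pi_0$. This contradicts Lemma 6 or Lemma 7.

Finally, $\|\delta_\ell\|_{C^k}=O(\ell^2)$ and $k$ is arbitrary. Hence $\mathcal O$ is dense. ∎

### C. Systems for Which the Iteration Is Feasible

The next proof uses the cheapest selection of [6], without enlarging the set of greedy actions. Its final convergence argument is the standard one [5].

**Theorem 2:** Let $f,g$ be continuous. Suppose that there is an $m$-dimensional subspace $\mathcal L$ with $\operatorname{Im}g(x)=\mathcal L$ and $f(x+\mathcal L)\subset f(x)+\mathcal L$ for all $x$. This holds in particular if $m=n$ and every $g(x)$ is invertible. Then an infinite run on $\mathbb R^n$ starts from every continuous policy $\pi_0$ with finite value. If $V_0(x)\to0$ as $x\to0$, the values $V_i$ decrease pointwise to the optimal value.

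*Proof:* Call the cosets of $\mathcal L$ leaves. As a sum of nonnegative continuous functions, $V_0$ is lower semicontinuous. Suppose that $V_i$ is finite and lower semicontinuous on each leaf.

All states in one leaf have the same set of successors, which is again a leaf. The cost $c(x,y)$ of the unique action leading from $x$ to $y$ is continuous. It is coercive in $y$, locally uniformly in $x$. Hence
$$U(x)=\min_y\,[c(x,y)+V_i(y)]$$
is attained. As an infimum of continuous functions, $U$ is upper semicontinuous on each leaf. The greedy successors are therefore locally bounded. If $x_l\to x$ within a leaf and greedy successors $y_l$ converge to $y$, then
$$c(x,y)+V_i(y)\le\liminf_l U(x_l)\le U(x).$$
So $y$ is greedy at $x$.

Let $\hat V(x)$ be the infimum of the total cost over infinite paths from $x$ all of whose moves are greedy for $Q_i$. Telescoping gives $\hat V\le U\le V_i$. By the preceding paragraph and a diagonal argument, greedy paths from $x_l\to x$ have a subsequence converging termwise to a greedy path from $x$. Fatou's lemma shows that $\hat V$ is attained and lower semicontinuous on each leaf.

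Let $\pi_{i+1}(x)$ be the first action of a cheapest greedy path. Then $\hat V(x)=r(x,\pi_{i+1}(x))+\hat V(F_{i+1}(x))$, which gives $V_{i+1}\le\hat V$. The reverse inequality holds because the trajectories of $\pi_{i+1}$ are greedy paths. This completes the induction.

Since $V_{i+1}\le U$, every trajectory $(x_j,u_j)$ of finite cost satisfies
$$V_i(x_0)\le\sum_{j<i}r(x_j,u_j)+V_0(x_i).$$
Here $x_i\to0$. Letting $i\to\infty$ and taking the infimum over trajectories proves convergence. ∎

**Corollary 1:** Let Assumption 1 hold, and let $\mathcal F\subset\mathcal A$ be the set of policies from which an infinite run on $\mathbb R^n$ starts.

1. Suppose that $(A,B)$ is controllable and $\operatorname{rank}g(x)=m$ for all $x$. Then $\mathcal F=\mathcal A$ if $m=n$, and $\mathcal F$ is nowhere dense if $m<n$.
2. Suppose that the plant is linear. Then $\mathcal F=\mathcal A$ if $\operatorname{rank}[B\ AB]=m$, and $\mathcal F$ is nowhere dense otherwise.

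*Proof:* The equality $\operatorname{rank}[B\ AB]=m$ means that $\operatorname{Im}B$ is $A$-invariant. Under controllability, this is equivalent to $m=n$. Apply Theorem 2 with $\mathcal L=\operatorname{Im}B$ when the equality holds, and Theorem 1 when it does not. ∎

## V. EXAMPLES

### A. Discrete-Time Mass-Spring System

The first simulation in [1] uses a mass-spring system. Consider the general Euler model
$$x_1^+=x_1+hx_2,\qquad x_2^+=x_2-h\,s(x_1)+hu,$$
where $h>0$ and the spring force $s$ is smooth, with $s(0)=0$ and $s'(0)\ge0$. Cancelling $s$ by feedback shows that $\mathcal A\ne\emptyset$. Also,
$$\det A=1+h^2s'(0)>0,\qquad\det[B\ AB]=-h^3\ne0.$$
So exact policy iteration is generically infeasible for every sampling period and all weights $S,R\succ0$. This includes the double integrator, $s=0$. Its linear initial policies, for which the iteration converges [2], lie in the nowhere dense exceptional set.

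### B. Shift Register

Invertibility of $A$ cannot simply be omitted. Let $x^+=(x_2,u)^T$, $S=I$ and $R=1$, so that $\operatorname{rank}[B\ AB]=2$. For any $\pi_0\in\mathcal A$, the function $Q_0$ is continuous and coercive in $u$, so $\pi_1$ exists. It vanishes where $x_2=0$, which gives $V_1(x_1,0)=x_1^2$. Since $V_1\ge|x|^2$, the unique greedy action for $Q_1$ is $0$ everywhere. This policy is optimal, and the iteration repeats it forever.

## VI. CONCLUSION

For smooth affine systems with quadratic cost, an input matrix of full column rank, and an invertible, controllable linearization, the number of inputs decides whether exact policy iteration is feasible. Fully actuated systems always admit an infinite run. Underactuated systems admit one only from a nowhere dense set of smooth admissible policies. In both cases, the uniqueness and continuity asserted in [1] generically fail.

For underactuated systems, some departure from exact greediness, such as the regularization of [6] or a tolerance, is therefore necessary for generic initial policies. Genericity here is topological, and no probability of failure under random initialization is claimed. A classification for singular $A$, and for nonlinear plants with uncontrollable linearization, remains open.
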